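\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cE{{\mathcal E}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\one{{\mathbf 1}}
\def\eps{\epsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\DeclareMathOperator{\diag}{diag}

\title{Off-diagonal noise and stabilization of randomly perturbed maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the size of off-diagonal noise at which stabilization of a weakly unstable
equilibrium breaks down. The linear part of the map is $A(I+G)$, where $A$ is a real
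diagonal $d\times d$ matrix with spectral radius $1+\eps$. The matrix $G$ is symmetric.
Its entries are independent, centered, and scaled from one bounded or normal law, with standard deviation
$\sigma$ on the diagonal and $\delta\sigma$ off it. In the limit $\sigma\to0$ followed by
$d\to\infty$, the critical ratio is $\delta_d=\pi/(\sqrt2\,d\log\log d)$. If
$\delta=a\delta_d$ with a fixed $a<1$, the variance needed to stabilize every such $A$ is
$\sigma^2\sim2\eps\log d/\log(1/a)$. If $\delta\ge a\delta_d$ with a fixed $a>1$, weak noise
does not stabilize $A=(1+\eps)I$ for any $\eps>0$.
\end{abstract}

\section{Introduction}\label{sec.intro}

Multiplicative noise with zero mean can turn an unstable equilibrium into a stable one. The
effect goes back to Khasminskii \cite{Kha}. It has since been studied for differential
equations \cite{ACW83, Mao94} and for difference equations \cite{AMR06, ABR09, HM}.

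To see what can spoil it in high dimension, start with the scalar equation
$$
x_n=(1+\eps)(1+\sigma\xi_n)x_{n-1},\qquad 0<\eps,\sigma\ll1,
$$
where $(\xi_n)$ are independent copies of a bounded random variable with zero mean and unit
variance. Its growth rate is approximately $\eps-\sigma^2/2$, so to leading order it is stable if
\be\label{stab-1d}
\sigma^2>2\eps .
\ee
The same holds for $d$ independent copies of the equation. On the time scale $t=n\sigma^2$,
the noise multiplies each coordinate by $e^{W(t)-t/2}$, where $W$ is a Brownian motion.
This factor tends to zero, but it first reaches a level $L>1$ with probability $1/L$.

Now add off-diagonal noise of relative size $\delta$, and argue heuristically. A coordinate
of size one leaves a seed of size $\delta$ in each of the others. The $k$th luckiest seed grows to
about $d\delta/k$. These peaks occur at times $2\log d+O(\sqrt{\log d})$, so roughly
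$\sqrt{\log d}$ of them stand apart in time and leave seeds of their own. One cycle
therefore multiplies the amplitude by a factor of order
\be\label{cycle}
d\delta\sum_{k\le\sqrt{\log d}}\frac1k\ \approx\ \frac12\,d\delta\log\log d .
\ee
Stabilization should fail when this factor is large.

Hitczenko and Medvedev \cite{HM} studied stabilization for nonlinear maps in $\R^d$ with linear part
$A(I+G)$, where $G$ is a symmetric random matrix with zero mean. Their argument uses the
Gershgorin theorem. It assumes that the standard deviations of the entries of $G$ satisfy
\be\label{HM-cond}
\sigma_{ij}=o(\sigma_{ii}^2),\qquad i\ne j,
\ee
that is, $\delta=o(\sigma)$. We ask how far \eqref{HM-cond} can be relaxed.

The sensitivity of Lyapunov exponents to weak coupling was observed by Daido \cite{Dai84}. The
closest work in high dimension is that of Takeuchi, Chat\'e, Ginelli, Politi, and Torcini
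\cite{TCGPT}. For globally coupled random multipliers, they derived a $1/\log d$ correction to the top
exponent by a nonrigorous Fokker--Planck argument, which contains an undetermined constant.
Carried over to our model, that argument would put the threshold at $\delta$ of order $1/d$.
For related models of growth with redistribution, see \cite{BM00, BBL}. Rigorous large-$d$
asymptotics are known for solvable ensembles with identically distributed entries
\cite{CN84, CMR}, and a $\log\log d$ term appears in \cite{CMR}. In those ensembles the diagonal plays no special role. We know of no
earlier rigorous determination of the threshold, or of its order in $d$.

In this paper, we find the threshold for noise with independent entries, scaled from one bounded or
normal law, and for the class of real diagonal matrices $A$. In the limit $\sigma\to0$ followed by
$d\to\infty$, it equals
\be\label{delta-d}
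\delta_d=\frac{\pi}{\sqrt2\;d\,\log\log d}.
\ee
For $\delta=a\delta_d$ with a fixed $a<1$, condition \eqref{stab-1d} is replaced by
$$
\sigma^2>(2+o(1))\,\eps\,\frac{\log d}{\log(1/a)} .
$$
This condition is sufficient for every diagonal $A$ with spectral radius $1+\eps$, and it is necessary for
$A=(1+\eps)I$. For $\delta\ge a\delta_d$ with a fixed $a>1$, no weak noise stabilizes
$(1+\eps)I$, however small $\eps$ is. Thus, in this setting, the ratio
$\sigma_{ij}/\sigma_{ii}$ need not tend to zero with $\sigma$. On the other hand, diagonal dominance of the
matrix $(\sigma_{ij})$ by any fixed factor is not enough in high dimension.

The paper is organized as follows. Section~\ref{sec.stability} contains the main result
(Theorem~\ref{thm.main}) and the computation that produces the constant $\pi/\sqrt2$. In
\S\ref{sec.stabilization}, we prove stability by estimating a fractional moment. In
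\S\ref{sec.destabilization}, we prove instability by following the cycle described above. In
\S\ref{sec.examples}, we give examples, including an explicit sufficient condition valid for
every $d$.

\section{Stochastic stability}\label{sec.stability}

We study the difference equation
\be\label{map}
x_n=A(I+G_n)x_{n-1}+q(x_{n-1}),\qquad n\ge1,
\ee
with deterministic $x_0\in\R^d$. Here $q$ is continuous, $q(x)=O(|x|^2)$ as $x\to0$, and
$|\cdot|$ is the Euclidean norm. The matrices $G_n$ are independent copies of $G=(g_{ij})$, where
\be\label{noise}
g_{ii}=\sigma\xi_{ii},\qquad g_{ij}=g_{ji}=\delta\sigma\xi_{ij}\quad(i<j).
\ee
The $\xi_{ij}$, $i\le j$, are independent copies of a random variable $\xi$ with $\E\xi=0$
and $\E\xi^2=1$, which is either bounded or normal. We write $\rho(A)$ for the spectral radius.

\begin{df}(cf.~\cite{Kha})
The origin is stable in probability if, for each $r>0$, we have
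$\P(\sup_{n\ge1}|x_n|>r)\to0$ as $x_0\to0$.
\end{df}

\begin{thm}\label{thm.main}
Let $a,\eta>0$, and define $\delta_d$ by \eqref{delta-d}. There is $d_0=d_0(a,\eta)$ such
that for all $d\ge d_0$ and $\delta>0$ the following statements hold for $0<\sigma<\sigma_0$, where
$\sigma_0>0$ depends on $a,\eta,d,\delta$, and the law of $\xi$.
\begin{enumerate}
\item[(i)] Suppose that $\delta\le a\delta_d$, that $A$ is real and diagonal, and that
$$
\log\rho(A)\le\sigma^2\,\frac{\log(1/a)-\eta}{2\log d}.
$$
Then the origin of \eqref{map} is stable in probability.
\item[(ii)] Suppose that $\delta\ge a\delta_d$, that $A=\rho I$, and that
$$
\log\rho\ge\sigma^2\,\frac{\log(1/a)+\eta}{2\log d}.
$$
Then there is $r>0$ such that $\P(\sup_{n\ge1}|x_n|>r)=1$ whenever $0<|x_0|\le r$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) cannot be deduced from the criterion $\E\log\|A(I+G)\|<0$ of \cite[Theorem~2.2]{HM}.
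Indeed, $\|I+G\|\ge\rho(I+G)\ge\max_i|1+g_{ii}|$ in any matrix norm. Hence
$\E\log\|I+G\|\ge c\sigma>0$ for $d\ge2$ and small $\sigma$. This also shows that Lemma~3.2 in the
arXiv version of \cite{HM} does not hold for independent diagonal entries. Its proof bounds a
maximum of logarithms by their sum, and these logarithms may be negative. We do not use that lemma.
\end{rem}

Throughout, we put
$$
\ell=\log d,\qquad \kappa=\sqrt2/\pi,\qquad\mbox{so that}\quad d\delta_d=(\kappa\log\ell)^{-1}.
$$
Unless stated otherwise, $o(1)$ refers to $d\to\infty$, and $C,c>0$ do not depend on $d$.

A geometric Brownian motion (GBM) is a process $\cE(t)=e^{W(t)-t/2}$ with $W$ a standard Brownian motion.
It satisfies $\E\cE(t)^\alpha=e^{\alpha(\alpha-1)t/2}$. For independent GBMs $\cE_i$, driven by $W_i$,
we put $D_t=\diag(\cE_1(t),\dots,\cE_d(t))$.

Let $\hat\P$ be the tilted law of $\cE$, which has density $\cE(t)$ on the events up to time $t$. Under
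$\hat\P$, the process $\log\cE$ is a Brownian motion with drift $+1/2$. If $\tau$ is the time at which $\cE$
hits $e^h$, $h>0$, then
\be\label{hit}
\P(\tau\in dt)=e^{-h}\hat\P(\tau\in dt),\qquad
\hat\P(\tau\in dt)=\frac{h}{\sqrt{2\pi t^3}}\,e^{-(h-t/2)^2/(2t)}dt .
\ee
The last law has mean $2h$ and variance $8h$. For $h\ge1$ its density is at most $C/\sqrt h$.

The next quantity measures the seed that a source $f$ leaves in one coordinate. Let $B$ be a Brownian motion
independent of $\cE$. For a deterministic $f\in L^2$ supported in $[0,T]$, set
$$
Z_f(T)=\int_0^T\frac{\cE(T)}{\cE(s)}f(s)\,dB(s),\qquad N(f)=\E|Z_f(T)|.
$$
Increasing $T$ multiplies $Z_f(T)$ by an independent positive factor with mean one. So $N(f)$ does not
depend on $T$. For a random $f$, the symbol $N(f)$ denotes this functional evaluated at the
realization of $f$.

\begin{lem}\label{lem.N}
\begin{enumerate}
\item[(a)] $N$ is a norm, invariant under shifts of time and nondecreasing in $|f|$. If $f$ is
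supported in $[0,u]$ and $0\le\theta\le1$, then
$$
\sqrt{2/\pi}\,\|f\|_2\le N(f)\le e^{u/2}\|f\|_2,\qquad
\E|Z_f(u)|^{1+\theta}\le(\pi e^u/2)^\theta N(f)^{1+\theta}.
$$
\item[(b)] If $f_1,\dots,f_n$ are supported in intervals at mutual distances at least $\Delta$, then
$$
N\Big(\sum_jf_j\Big)\ge(1-ne^{-\Delta/8})\sum_jN(f_j).
$$
\item[(c)] Let $Y$ be a GBM, and let $S\le T$ be bounded stopping times of $Y$. For every $\gamma>0$,
$$
\kappa\,\hat\E(T-S)\le\E N(Y\one_{[S,T]})\le(1+\gamma)\kappa\,\hat\E(T-S)+C_\gamma\hat\P(S<T).
$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) Given $\cE$, the variable $Z_f(u)$ is centered normal. Hence
$N(f)=\sqrt{2/\pi}\,\E\|f\cE(u)/\cE\|_2$. This gives the first assertions and, by Jensen's
inequality, the lower bound. The other bounds follow from $\E Z_f(u)^2\le e^u\|f\|_2^2$ and
$\E|Z|^{1+\theta}\le(\E|Z|)^{1-\theta}(\E Z^2)^\theta$.

(b) List the intervals $[s_j,t_j]$ from left to right, and put $Z_j=Z_{f_j}(T)$ with $T=t_n$. Then
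$$
\Big|\sum_jZ_j\Big|\ge2\max_j|Z_j|-\sum_j|Z_j|\ge\sum_j|Z_j|-2\sum_{i<j}|Z_iZ_j|^{1/2}.
$$
For $i<j$, write
$Z_i=Z_{f_i}(t_i)\cdot\frac{\cE(s_j)}{\cE(t_i)}\cdot\frac{\cE(T)}{\cE(s_j)}$. The first
factor, the second factor, and the pair formed by the third factor and $Z_j$ are independent. Since
$\E\cE(t)^{1/2}=e^{-t/8}$, the Cauchy--Schwarz inequality gives
$\E|Z_iZ_j|^{1/2}\le e^{-\Delta/8}(N(f_i)N(f_j))^{1/2}$. Summing over $i<j$ proves (b).

(c) Take $Y,W,B$ independent. Let $y(0)=0$ and $dy=y\,dW+Y\one_{[S,T]}\,dB$. Conditioning on $Y$
shows that $\E N(Y\one_{[S,T]})=\E|y(T)|$. Define
$$
\psi(r)=\frac2\pi\int_0^r\arctan(\sqrt2s)\,ds,\qquad F(Y,y)=Y\psi(y/Y).
$$
On $[S,T]$, with $r=y/Y$, the drift of $F(Y,y)$ is
$$
\tfrac12Y^2F_{YY}+\tfrac12(y^2+Y^2)F_{yy}=\tfrac12Y(1+2r^2)\psi''(r)=\kappa Y .
$$
The stochastic integrals are martingales, because $|F_y|\le1$ and $|YF_Y|\le|y|$. Since $y(S)=0$,
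$$
\E F(Y(T),y(T))=\kappa\,\E\int_S^TY\,dt=\kappa\,\hat\E(T-S).
$$
As $\psi$ is even and $\psi'(r)\uparrow1$ for $r\to\infty$, we have $F\le|y|\le(1+\gamma)F+C_\gamma Y$. It remains to
note that $y(T)=0$ on $\{S=T\}$ and that $\E[Y(T);S<T]=\hat\P(S<T)$.
\end{proof}

\section{Stabilization}\label{sec.stabilization}

In this section we prove Theorem~\ref{thm.main}(i). We cut time into blocks and derive a renewal
inequality for a fractional moment. This strategy is borrowed from the theory of disordered pinning
models \cite{DGLT}. Set
$$
\theta=\ell^{-1/2},\qquad\nu=1+\theta,\qquad w=\lfloor\sqrt\ell/\log\ell\rfloor,\qquad
p=1-(\log\ell)^{-1/2}.
$$
We use the norm $|y|_*=(d^\theta\sum_i|y_i|^\nu)^{1/\nu}$. By H\"older's inequality,
$\sum_i|y_i|\le|y|_*\le\sqrt d\,|y|$. Let
$$
\beta=\log(1/a)-\eta/2,\qquad\omega=e^{\beta w/(2\ell)},\qquad J_k=[kw,(k+1)w].
$$
The first lemma is the upper bound that corresponds to \eqref{cycle}.

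\begin{lem}\label{lem.windows}
Uniformly in $|y|_*\le1$, the process $X(t)=|D_ty|$ satisfies
$$
\sum_{k\ge0}\omega^{k+1}\E N(X\one_{J_k})^p\le(1+o(1))\,e^\beta\kappa\log\ell,\qquad
\sum_{k\ge0}\omega^{k+1}\E X(kw)^p\le C\sqrt\ell .
$$
\end{lem}

\begin{proof}
Put $Y_j=|y_j|\cE_j$. We have $X^{1\pm\theta}\le\sum_jY_j^{1\pm\theta}$ and
$\sum_j|y_j|^{1\pm\theta}\le d^{\mp\theta}$. Since $\theta^2\ell=1$, it follows that
$$
\E X(t)^{1+\theta}\le e^{1-\theta(2\ell-t)/2}\ \ (t\le2\ell),\qquad
\E X(t)^{1-\theta}\le e^{1-\theta(1-\theta)(t-2\ell)/2}\ \ (t\ge2\ell).
$$
For large $d$ we have $3/4<p<1-\theta$, so Jensen's inequality gives
\be\label{tail}
\E X(t)^p\le Ce^{-\theta|t-2\ell|/4}.
\ee
As $\beta/\ell=o(\theta)$, this proves the second claim.

Call $J_k$ central if it meets the interval $|t-2\ell|\le\sqrt\ell\log^2\ell$. There are
$K=O(\log^3\ell)$ central windows, and $\omega^{k+1}=e^{\beta+o(1)}$ for each of them. By
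Lemma~\ref{lem.N}(a) and conditioning at an integer time $n$, we have
$\E N(X\one_{[n,n+1]})^p\le C\,\E X(n)^p$. Since $N^p$ is subadditive, \eqref{tail} shows that
the other windows contribute $o(1)$ to the first sum.

Let $H=1/(Kw)$. Let $S_j$ and $T_j$ be the first times at which $Y_j\ge H$ and $Y_j\ge1$,
respectively. Then $X\le X_1+X_2+X_3$, where
$$
X_1=\Big(\sum_jY_j^2\one_{[0,S_j)}\Big)^{1/2},\qquad X_2=\sum_jY_j\one_{[S_j,T_j)},\qquad
X_3=\sum_jY_j\one_{[T_j,\infty)} .
$$
Below, $\sum'$ is the sum over central windows.

The process $Y_j^2-\int_0^\cdot Y_j^2\,dt$ is a martingale, so $\E\int_0^{S_j}Y_j^2\,dt\le H|y_j|$. Apply
Lemma~\ref{lem.N}(a) on unit intervals and then the Cauchy--Schwarz inequality:
$$
\E{\sum}'N(X_1\one_{J_k})\le\sqrt{eKw}\;\E\|X_1\|_2\le\sqrt{eKwH}=\sqrt e .
$$
Next, $\hat\E(T_j-S_j)\le2\log(1/H)=(1+o(1))\log\ell$, and $(S_j,T_j)$ meets at most
$2+(T_j-S_j)/w$ windows. Apply Lemma~\ref{lem.N}(c) to each $Y_j$ in each window, and then let $\gamma$ be arbitrarily small. This gives
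$$
\E{\sum}'N(X_2\one_{J_k})\le(1+o(1))\,\kappa\log\ell .
$$
By concavity, and since $K^{1-p}\to1$, we conclude that
$\E\sum'N((X_1+X_2)\one_{J_k})^p\le(1+o(1))\kappa\log\ell$.

Finally, $\P(T_j<\infty)=|y_j|$, and on this event $Y_j(T_j+\cdot)$ is a new GBM. Each interval
$[T_j+n,T_j+n+1]$ meets at most two windows. Hence
$$
\E{\sum}'N(X_3\one_{J_k})^p\le C\sum_j|y_j|\sum_{n\ge0}e^{-p(1-p)n/2}\le C\sqrt{\log\ell}.
$$
Adding these bounds proves the first claim.
\end{proof}

We return to discrete time. We may assume $A\ne0$, and we put $\bar A=A/\rho(A)$. Let $\sigma\le1$ and
$$
m=\lceil w/\sigma^2\rceil,\qquad\Phi=\bar A(I+G_m)\cdots\bar A(I+G_1).
$$
Let $\Phi_0$ be the same product with the off-diagonal entries of each $G_k$ set to zero. Write
$\xi_{ij}^{(k)}=\xi_{ji}^{(k)}$ for the variables in $G_k$, and let
$\bar D_k=\diag\big(\prod_{l\le k}|1+\sigma\xi_{ii}^{(l)}|\big)$.

\begin{lem}\label{lem.block}
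For large $d$ there are functions $\Psi_\sigma:\R^d\to[0,\infty)$ such that
\be\label{block}
\E|(\Phi-\Phi_0)z|_*^p\le\Psi_\sigma(z)
\ee
for all diagonal $A\neq 0$ and all $\delta\le a\delta_d$. They are subadditive, homogeneous of degree $p$,
nondecreasing in each $|z_i|$, and bounded by $C_d|z|^p$. As $\sigma\to0$, they converge to a
function $\Psi$ that satisfies, uniformly in $z$,
\be\label{Psi}
\Psi(z)\le(1+o(1))\,\frac a{\kappa\log\ell}\,\E N\big(|D_\cdot z|\one_{[0,w]}\big)^p+d^{-1/4}|z|^p .
\ee
\end{lem}

\begin{proof}
Write $\Phi=\Phi_0+\Phi_1+R$, where $\Phi_1$ is the part linear in the off-diagonal variables.
Terms that use off-diagonal entries at different sets of times are orthogonal in $L^2$. Since
$m\sigma^2=o(\ell)$ and $\delta\le1/d$,
$$
\E|Rz|^2\le(1+\sigma^2)^m\sum_{k\ge2}\binom mk(d\delta^2\sigma^2)^k|z|^2\le d^{-2+o(1)}|z|^2 .
$$
Therefore $\E|Rz|_*^p\le d^{-1/4}|z|^p$.

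Let $\mu$ be $1+1/\ell$ times the $L^\nu$ norm of a standard normal variable. There is $C_0$,
depending on $d$ and $\xi$, such that for independent copies $\xi_k$ of $\xi$ and any finite sequence $v$,
\be\label{CLT}
\Big\|\sum_kv_k\xi_k\Big\|_{L^\nu}\le\mu|v|+C_0\max_k|v_k| .
\ee
Indeed, if $\max_k|v_k|/|v|$ is small, the first term suffices, by Lindeberg's theorem and
uniform integrability ($\nu<2$). Otherwise the second term suffices, as the left side is at most $|v|$.

For $f\in\R^m$, let $N_\sigma(f)$ be the $L^\nu$ norm of the right side of \eqref{CLT} evaluated at
$v_k=\sigma f_k\prod_{k<l\le m}|1+\sigma\xi_l|$. For $z\ne0$, define the positive random variable
$$
Q=Q(z)=N_\sigma\big((|\bar D_{k-1}z|)_{k\le m}\big).
$$
Define $Q_i\le Q$ in the same way, with $z_i$ replaced by zero.

Given all diagonal variables, $(\Phi_1z)_i=\delta\sum_k\sum_{j\ne i}c_{kj}\xi_{ij}^{(k)}$. Since the
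entries of $\bar A$ have modulus at most one,
$$
|c_{kj}|\le\sigma\,|(\bar D_{k-1}z)_j|\prod_{k<l\le m}|1+\sigma\xi_{ii}^{(l)}| .
$$
Apply \eqref{CLT} and integrate over the $\xi_{ii}^{(l)}$. Conditionally on the diagonal variables
of the other coordinates, which determine $Q_i$, the mean of $|(\Phi_1z)_i|^\nu$ is then at most
$\delta^\nu Q_i^\nu$. Since $p<\nu$ and $Q_i\le Q$,
$$
\E\big[|(\Phi_1z)_i|^\nu Q^{p-\nu}\big]\le\delta^\nu\,\E Q_i^p\le\delta^\nu\,\E Q^p .
$$
Summing over $i$ and using H\"older's inequality, we obtain
$$
\E|\Phi_1z|_*^p\le\big(\E[|\Phi_1z|_*^\nu Q^{p-\nu}]\big)^{p/\nu}(\E Q^p)^{1-p/\nu}
\le(d\delta)^p\,\E Q^p .
$$
Thus \eqref{block} holds with $\Psi_\sigma(z)=(ad\delta_d)^p\,\E Q(z)^p+d^{-1/4}|z|^p$. The
stated properties hold because $Q$ is a monotone seminorm in $z$, $N_\sigma(f)\le C_d\max_k|f_k|$,
and $\max_{k\le m}\|\bar D_k\|$ is bounded in $L^2$ by Doob's inequality.

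Fix $d$ and let $\sigma\to0$. By Donsker's theorem, $\bar D_{\lfloor t/\sigma^2\rfloor}$ converges
in law to $D_t$ in the locally uniform topology. If step functions $f^\sigma$ converge uniformly to a
continuous $f$, then $N_\sigma(f^\sigma)\to(1+1/\ell)\|Z_f(w)\|_{L^\nu}$. Indeed, $\max_k|v_k|\to0$ in
probability, while $|v|$ is bounded in $L^2$ and converges in law to $\|f\cE(w)/\cE\|_2$. Hence $Q$ converges in
law, and $\E Q^p$ converges by the $L^2$ bound. Now \eqref{Psi} follows from the last
inequality in Lemma~\ref{lem.N}(a), since $\theta w\to0$ and $(\log\ell)^{1-p}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(i)]
By the two lemmas and the Markov property, for $|y|_*\le1$,
$$
\sum_{k\ge0}\omega^{k+1}\E\Psi(D_{kw}y)\le ae^\beta+o(1)=e^{-\eta/2}+o(1).
$$
Fix a large $d$. As $\sigma\to0$, the series $\sum_k\omega^{k+1}\E\Psi_\sigma(\bar D_{km}y)$
converges to the series above, uniformly in $|y|_*\le1$. Each term converges uniformly, because
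$|\Psi_\sigma(z)-\Psi_\sigma(z')|\le C_d|z-z'|^p$. The tails are uniformly small, because for small $\sigma$
\be\label{diag-decay}
\E\|\bar D_{km}\|^p\le d\,(\E|1+\sigma\xi|^p)^{km}\le d\,e^{-p(1-p)kw/4}
\ee
and $p(1-p)/4>|\beta|/(2\ell)$. Hence, for small $\sigma$ and all $y$,
\be\label{renewal}
\sum_{k\ge0}\omega^{k+1}\E\Psi_\sigma(\bar D_{km}y)\le e^{-\eta/4}|y|_*^p .
\ee

Let $\Phi^{(1)},\Phi^{(2)},\dots$ be the products over consecutive blocks of $m$ steps. Expand
$\Phi^{(n)}\cdots\Phi^{(1)}$ by writing each factor as $\Phi_0+(\Phi-\Phi_0)$. A term with $j$
factors of the second kind consists of $j$ runs of factors $\Phi_0$, each followed by one factor
$\Phi-\Phi_0$, and a final run. A run of length $k\ge0$ is dominated entrywise by a copy of
$\bar D_{km}$. Sum over the length of the final run using \eqref{diag-decay}. Then sum over the other
lengths, from last to first, using \eqref{block} and \eqref{renewal}. By independence of the blocks
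and subadditivity of $|\cdot|^p$,
$$
\sum_{n\ge0}\omega^n\,\E|\Phi^{(n)}\cdots\Phi^{(1)}y|^p\le C_d\sum_{j\ge0}e^{-j\eta/4}|y|_*^p<\infty .
$$

The hypothesis reads $\log\rho(A)\le\sigma^2(\beta-\eta/2)/(2\ell)$. Since $pm\sigma^2/w=1+o(1)$,
it implies $\rho(A)^{mp}\le\omega$. So the products $\Pi_n=A(I+G_n)\cdots A(I+G_1)$ satisfy
$\sum_n\E\|\Pi_n\|^p<\infty$. The function $U(x)=\sum_{n\ge0}\E|\Pi_nx|^p$ is subadditive and
comparable to $|x|^p$. In a small ball $|x|\le r$,
$$
\E U\big(A(I+G)x+q(x)\big)\le U(x)-|x|^p+O(|x|^{2p})\le U(x).
$$
Thus $U(x_n)$, stopped on leaving the ball, is a supermartingale. For every small $r$ we get
$\P(\sup_n|x_n|>r)\le U(x_0)/r^p$, which tends to zero with $x_0$.
\end{proof}

\section{Destabilization}\label{sec.destabilization}

In this section we prove Theorem~\ref{thm.main}(ii). The covariance matrix of $Gx$ is
$\sigma^2\Sigma(x)$, where
\be\label{Sigma}
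\Sigma(x)=(1-2\delta^2)\diag(x_i^2)+\delta^2|x|^2I+\delta^2xx^{\mathsf T}.
\ee
It is positive definite for $x\ne0$, since
\be\label{form}
v^{\mathsf T}\Sigma(x)v=\sum_iv_i^2x_i^2+\delta^2\sum_{i<j}(v_ix_j+v_jx_i)^2 .
\ee
Let $\cL=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Acting on functions homogeneous of degree zero,
$\cL$ is an elliptic operator on the sphere without a zeroth order term. By the Fredholm alternative and
the maximum principle, there are a smooth function $\varphi$ on the sphere and a number $\Lambda=\Lambda(d,\delta)$ with
\be\label{Poisson}
\cL V=\Lambda,\qquad V(x)=\log|x|+\varphi(x/|x|).
\ee
This is the classical description of the Lyapunov exponent of the limiting diffusion \cite{Kha}.

\begin{thm}\label{thm.Lambda}
For each fixed $a>0$, we have $\inf_{\delta\ge a\delta_d}\Lambda(d,\delta)\ge(\log a-o(1))/(2\ell)$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm.main}(ii)]
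By Theorem~\ref{thm.Lambda}, for large $d$ the hypothesis gives
$\log\rho+\sigma^2\Lambda\ge\sigma^2\eta/(4\ell)$. Fix $d$ and $\delta$, and let $U=e^{-\alpha V}$
with $0<\alpha<1/2$. Taylor's formula on the event $\{\|G\|\le1/2\}$ yields, as $\sigma\to0$,
$$
\E U((I+G)x)=U(x)\big(1-\sigma^2(\alpha\Lambda+O(\alpha^2))+o(\sigma^2)\big)
$$
uniformly in $x\neq0$. For bounded $\xi$ and small $\sigma$, the complementary event is empty. For normal $\xi$, it has probability
$O(e^{-c_d/\sigma^2})$. Its contribution is then negligible by the Cauchy--Schwarz inequality, since $Gx/\sigma$ has a uniformly bounded density for $|x|=1$.

Choose $\alpha$ small and then $\sigma$ small. Then $\E U(\rho(I+G)x)\le(1-2s)U(x)$ for some $s>0$.
For $|x|=1$, the expectation $\E U(\rho(I+G)x+v)$ is continuous at $v=0$, uniformly in $x$. By homogeneity,
there is $r>0$ such that
$$
\E U\big(\rho(I+G)x+q(x)\big)\le(1-s)U(x),\qquad0<|x|\le r .
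$$
Since $U$ is bounded below by a positive constant in this ball, the probability of staying there for $n$ steps tends to zero.
\end{proof}

It remains to prove Theorem~\ref{thm.Lambda}. Large values of $\delta$ are handled by a test function.

\begin{lem}\label{lem.strong}
Fix $b\ge1$. For large $d$ and all $\delta\ge\ell/d$, we have $\Lambda\ge b/(2\ell)$.
\end{lem}

\begin{proof}
Put $\theta=b/\ell$, $\nu=1+\theta$, and $U(x)=\nu^{-1}\log\sum_i|x_i|^\nu$. The function $U-V$ is
homogeneous of degree zero, so it attains its maximum at some $x$ with $\sum_i|x_i|^\nu=1$. No
coordinate of $x$ vanishes, because $|t|^\nu$ cannot be touched from above at $t=0$ by a smooth function.
Hence $\Lambda\ge\cL U(x)$.

Let $v_i=|x_i|^\theta\operatorname{sgn}x_i$. The Hessian of $U$ at $x$ is
$\theta\diag(|x_i|^{\nu-2})-\nu vv^{\mathsf T}$. We have $\langle v,x\rangle=1$ and $|v|^2\le d$,
so $1\le d|x|^2$. Also $\sum_i|x_i|^{2\nu}\le|x|^2$ and, by Jensen's inequality,
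$\sum_i|x_i|^{\nu-2}\ge d^{2/\nu}\ge e^{-2b}d^2$. With \eqref{Sigma}, these bounds give
$$
2\cL U(x)\ge\theta+|x|^2\big(\delta^2(\theta e^{-2b}d^2-5d)-2\big)\ge\theta . \qedhere
$$
\end{proof}

From now on, $a\delta_d\le\delta\le\ell/d$. Put $\delta_1=\delta(1-2\delta^2)^{-1/2}$, and consider
\be\label{SDE}
dx_i=x_i\,dW_i+\delta_1\sum_{j=1}^dx_j\,dB_{ij},\qquad x(0)=x,
\ee
where all $W_i$ and $B_{ij}$ are independent Brownian motions. Its generator $\cL_1$ satisfies
$\cL=(1-2\delta^2)\cL_1+\frac12\delta^2\sum_{i,j}x_ix_j\partial_i\partial_j$. Since
$\sum_{i,j}x_ix_j\partial_i\partial_jV=-1$, the function $\cL_1V$ is a constant $\Lambda_1$, and
\be\label{Lambda1}
\Lambda=(1-2\delta^2)\Lambda_1-\delta^2/2 .
\ee
So it suffices to bound $\Lambda_1$ from below. Write $x(t)=D_tx+x^{(1)}(t)+R(t)$, where
$$
x^{(1)}_i(t)=\delta_1\cE_i(t)\int_0^t\cE_i(s)^{-1}\sum_j(D_sx)_j\,dB_{ij}(s).
$$
For $|x|\le\ell$ and $t=o(\ell)$, It\^o's formula gives
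\be\label{errors}
\begin{split}
\E|x(t)-D_tx|^2&=e^t\big(e^{d\delta_1^2t}-1\big)|x|^2\le d^{-1+o(1)},\\
\E|R(t)|^2&=e^t\big(e^{d\delta_1^2t}-1-d\delta_1^2t\big)|x|^2\le d^{-2+o(1)} .
\end{split}
\ee

Fix $0<\gamma<1/20$. In the next two lemmas, $w$ and $M$ are parameters with
$$
\ell^{1-\gamma}\le w\le\ell^{1-\gamma/2},\qquad\ell^{-1}\le M\le\ell .
$$
An event is called \emph{likely} if its probability is $1-O(\ell^{-10})$, uniformly in the
parameters. Let $\zeta$ be the first time at which $|x(t)|\ge\ell$.

\begin{df}\label{df.loaded}
A vector $x$ is $(M,w)$-loaded if there are numbers $b_i\in\{0\}\cup[e^{-2w},e^{-w}]$ such that
$|x_i|\ge b_i$ for all $i$ and $\sum_ib_i\ge M$.
\end{df}

Setting some $b_i$ to zero, we always arrange that $\sum_ib_i\le M+e^{-w}$. Then $b$ has
$d^{o(1)}$ nonzero entries. The first lemma says that a loaded vector produces many separate peaks.

\begin{lem}\label{lem.peaks}
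For such $b$, let $Y(t)=\min\{M,|D_tb|\}\one_{[0,5w]}(t)$. It is likely that
$$
N(Y)\ge(1-8\gamma)\,\kappa M\log\ell\qquad\mbox{and}\qquad\sup Y\ge M/\log^2\ell .
$$
\end{lem}

\begin{proof}
Put $n_0=w^{1/2-\gamma}$, $H=M/n_0$, $L=w^{1/2-2\gamma}$, and $\Delta=w^{\gamma/2}$. For $b_j>0$,
let $T_j$ be the time at which $b_j\cE_j$ hits $H$. Call $j$ successful if $T_j\le9w/2$. The
number $\log(H/b_j)$ lies between $(1-o(1))w$ and $(2+o(1))w$. So, by \eqref{hit}, $j$ is successful
with probability $(1-o(1))b_j/H$. Given success, $T_j$ has density at most $C/\sqrt w$.
By Chernoff's bound, it is likely that the number of successful indices is within $\gamma n_0/2$ of
$n_0$.

Condition on such a set of successful indices, and reveal their times one by one. Discard an
index if its time is within $2\Delta$ of a time revealed earlier. At each step this has
conditional probability at most $Cn_0\Delta/\sqrt w=o(1)$. By comparison with a binomial variable,
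it is likely that at least $(1-\gamma)n_0$ indices are retained.

For a retained $j$, let $\tau_j$ be the time that $b_j\cE_j$ needs after $T_j$ to reach $HL$. Let
$f_j$ be the restriction of $b_j\cE_j$ to $[T_j,T_j+\min(\tau_j,\Delta)]$. Given all the
times $T_j$, the variables $N(f_j)$ are independent and identically distributed, by the strong Markov
property. Lemma~\ref{lem.N}(a), applied on unit intervals, bounds them by $CHL\Delta$. By
Lemma~\ref{lem.N}(c) and \eqref{hit}, their mean is at least
$$
\kappa H\,\hat\E\min(\tau_j,\Delta)=(2+o(1))\,\kappa H\log L .
$$
By Chernoff's bound, their sum is at least $1-\gamma$ times its mean, except with probability
$\exp(-cn_0/(L\Delta))=\exp(-cw^{\gamma/2})$.

The supports of the $f_j$ lie in $[0,5w]$ at mutual distances at least $\Delta$, and $HL\le M$.
Hence $\sum_jf_j\le Y$. By Lemma~\ref{lem.N}(b), it is likely that
$$
N(Y)\ge(1-o(1))(1-\gamma)^2(1-4\gamma)\,\kappa M\log w\ge(1-8\gamma)\,\kappa M\log\ell .
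$$
For the second claim, take $H=M/\log^2\ell$ instead. The probability that no index is successful is then at most
$\exp(-(1-o(1))\log^2\ell)$.
\end{proof}

The second lemma says that the seeds left by a source grow into a new loaded vector.

\begin{lem}\label{lem.seeds}
Let $|x|\le\ell$, and let $\cI$ be a set of at most $2d/3$ indices. Let $Y$ be a random function
supported in $[0,5w]$, determined by $(W_j)_{j\in\cI}$, with $0\le Y(t)\le\min\{\ell,|D_tx|\}$. For a number
$m\ge\ell^{-2}$, put
$$
M'=(d-|\cI|)\,a\delta_d\,m,\qquad t_*=2\ell-60w .
$$
It is likely that at least one of the following holds: $N(Y)<m$, or $\zeta\le t_*$, or $x(t_*)$ is
$((1-\gamma)M',20w)$-loaded.
\end{lem}

\begin{proof}
\emph{Step 1: up to time $u=45w$.} Given all the $W_j$, the coordinates of $z=D_ux+x^{(1)}(u)$ are
independent normal variables. The variance of $z_i$ is at least $(a\delta_d)^2v_i$, where
$v_i=\int_0^{5w}(\cE_i(u)/\cE_i(s))^2Y(s)^2ds$. Shifting a centered normal variable, or increasing
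its variance, makes its modulus stochastically larger. By the quantile transform, we may therefore write
$$
|z_i|\ge a\delta_dZ_i,\qquad Z_i=\sqrt{v_i}\,\chi_i,
$$
where the $\chi_i$ are moduli of standard normal variables, independent of each other and of the $W_j$.

Condition on $(W_j)_{j\in\cI}$, and assume that $N(Y)\ge m$. The $Z_i$ with $i\notin\cI$ are then
independent copies of the product of $|Z_Y(5w)|$ and an independent factor $\cE(40w)$. The first factor has
mean $N(Y)$ and second moment at most $5w\ell^2e^{5w}$. So its values outside $[e^{-w},e^{6w}]$ carry
a fraction $o(1)$ of its mean. By tilting, the same is true for the values of the second factor outside
$[e^{19w},e^{21w}]$. Hence
$$
\E[Z_i;\ e^{18w}\le Z_i\le e^{27w}]\ge(1-o(1))\,m .
$$
Keep the indices $i\notin\cI$ with $Z_i$ in this range, and give them the weights $a\delta_dZ_i$. Each weight is at
most $d^{-1+o(1)}$, while $M'\ge\ell^{-3}$. By Chebyshev's inequality, it is likely that the total weight is
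at least $(1-\gamma/4)M'$.

Now discard the indices with $|R_i(u)|>1/d$. By \eqref{errors}, their unconditional expected number is at most $d^{o(1)}$, so
their expected weight is at most $d^{-1+o(1)}$. For the remaining indices, $|x_i(u)|\ge(1-o(1))a\delta_dZ_i$. Thus,
apart from an event of probability $O(\ell^{-10})$, the inequality $N(Y)\ge m$ implies that there are numbers $c_i$ with
\be\label{seeds}
|x_i(u)|\ge c_i,\qquad c_i\in\{0\}\cup[e^{17w}/d,\,e^{27w}/d],\qquad\sum_ic_i\ge(1-\gamma/2)M' .
\ee

\emph{Step 2: from time $u$ to time $t_*$.} Assume \eqref{seeds} and $\zeta>u$. Restart time at $u$, and put
$t=t_*-u=2\ell-105w$. On $\{\zeta>t\}$,
$$
x_i(t)=\cE_i(t)\big(x_i(0)+K_i\big),\qquad
K_i=\delta_1\int_0^{t\wedge\zeta}\cE_i(s)^{-1}\sum_jx_j(s)\,dB_{ij}(s).
$$
Let $\hat\P_i$ have density $\cE_i(t)$ with respect to $\P$. Under $\hat\P_i$, the $B_{ij}$ are still
Brownian motions, and $\cE_i$ falls to $e^{-w}$ by time $t$ with probability at most $e^{-w}$. The integral
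stopped at that moment has second moment at most $2\delta_1^2\ell^3e^{2w}\le e^{3w}/d^2$. Hence
$\hat\P_i(|K_i|>e^{2w}/d)\le2e^{-w}$, and so
\be\label{bad}
\E\sum_ic_i\cE_i(t)\one\{|K_i|>e^{2w}/d\}\le2e^{-w}\sum_ic_i .
\ee
Next, consider the sum of independent terms
$$
\sum_ic_i\cE_i(t)\one\{|\log\cE_i(t)-t/2|\le w\}.
$$
Since $w^2/\ell\to\infty$, its mean is $(1-o(1))\sum_ic_i$. Its nonzero terms lie in
$[e^{-37w},e^{-24w}]$, so its variance is at most $e^{-24w}\sum_ic_i$. Apply Chebyshev's inequality
to this sum and Markov's inequality to \eqref{bad}. It is likely that the terms with $|K_i|\le e^{2w}/d$
add up to at least $(1-\gamma/4)\sum_ic_i$. For each nonzero term of this kind,
$|x_i(t)|\ge(1-o(1))c_i\cE_i(t)$ on $\{\zeta>t\}$. These lower bounds lie in $[e^{-40w},e^{-20w}]$, and their sum is at least
$(1-\gamma)M'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Lambda}]
By Lemma~\ref{lem.strong} with $b=\max\{1,\log a\}$, we need only consider $a\delta_d\le\delta\le\ell/d$.
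Start \eqref{SDE} at a unit vector $x$ that minimizes $\varphi$. Put
$n=\lfloor(\log\log\ell)^2\rfloor$ and $a_1=(1-10\gamma)a$. For $0\le k\le n$, let
$$
w_k=20^k\ell^{1-\gamma},\qquad M_k=a_1^{k-1}(\log\ell)^{-3},\qquad t_k=\sum_{j<k}(2\ell-60w_j).
$$
Since $n=o(\log\ell)$, all $w_k$ and $M_k$ are in the admissible ranges, and $t_n=2n\ell+o(\ell)$.

For the first cycle, let $\cI$ index the $\lceil d/2\rceil$ coordinates of $x$ of largest modulus. Let
$x_\cI$ be the restriction of $x$ to them, so that $|x_\cI|\ge2^{-1/2}$. The drift and the diffusion
coefficient of $\log|D_tx_\cI|$ are bounded by one. So it is likely that $|D_tx_\cI|\ge1/4$ for all
$t\le(\log\ell)^{-2}$. On this event, let $Y=1/4$ on that time interval, and let $Y=0$ in all other cases. On the
same event, $N(Y)\ge1/(6\log\ell)$ by Lemma~\ref{lem.N}(a). By Lemma~\ref{lem.seeds} with $w=w_0$, it is likely that
either $\zeta\le t_1$ or $x(t_1)$ is $(M_1,w_1)$-loaded.

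Suppose that $1\le k<n$, $\zeta>t_k$, and $x(t_k)$ is $(M_k,w_k)$-loaded. Use the Markov property at $t_k$. Apply
Lemma~\ref{lem.peaks}, and then Lemma~\ref{lem.seeds} with $\cI$ the support of $b$. The new load is at least
$$
(1-\gamma)\,(d-d^{o(1)})\,a\delta_d\,(1-8\gamma)\,\kappa M_k\log\ell\ \ge\ a_1M_k=M_{k+1}.
$$
So it is likely that either $\zeta\le t_{k+1}$ or $x(t_{k+1})$ is $(M_{k+1},w_{k+1})$-loaded.

Finally, suppose that $\zeta>t_n$ and $x(t_n)$ is $(M_n,w_n)$-loaded. It is then likely that $|x(t)|$ is at least
$M_n/(2\log^2\ell)$ at some time in $[t_n,t_n+5w_n]$. This follows from the second claim of
Lemma~\ref{lem.peaks}, the first line of \eqref{errors}, and Doob's inequality for the martingale $x(t)-D_tx$ restarted at $t_n$.

Let $\tau$ be the least of $\zeta$, $t_n+5w_n$, and the first time $t\ge t_n$ at which
$|x(t)|\ge M_n/(2\log^2\ell)$. Outside an event of probability $O(n\ell^{-10})$, either
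$|x(\tau)|=\ell$, or
$$
\tau=2n\ell+o(\ell)\quad\mbox{and}\quad\log|x(\tau)|\ge n\log a_1-O(\log\log\ell).
$$
Put $\lambda=(\log a_1-\gamma)/(2\ell)$. Since $\log\log\ell=o(n)$ and $n=o(\log\ell)$, in both cases
$\log|x(\tau)|-\lambda\tau\ge1$. The drift and the diffusion coefficient of $\log|x(t)|$ are bounded by
an absolute constant, as $d\delta_1^2\le1$. So $\log|x(\tau)|-\lambda\tau$ has second moment
$O(n^2\ell^2)$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to its
mean, which is therefore positive. Optional stopping and the choice of $x$ give
$$
\Lambda_1\E\tau=\E V(x(\tau))-V(x)\ge\E\log|x(\tau)|>\lambda\,\E\tau .
$$
Thus $\Lambda_1>\lambda$. Since $\gamma$ can be arbitrarily small, \eqref{Lambda1} completes the proof.
\end{proof}

\section{Examples}\label{sec.examples}

\subsection{High dimension}

\begin{ex}
Fix $c>0$, however small, and let $\delta=c/d$. In each row of $G$, the off-diagonal standard
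deviations add up to less than $c$ times the diagonal one. Nevertheless, $\delta\ge e^2\delta_d$ for large $d$.
Apply Theorem~\ref{thm.main}(ii) with $a=e^2$ and $\eta=1$. For large $d$ and small $\sigma$, the origin is unstable
for $A=\rho I$ whenever $\log\rho\ge-\sigma^2/(2\log d)$. So this noise even destabilizes some
stable equilibria.
\end{ex}

\begin{ex}
Let $\delta=\delta_d/2$, fix $0<\gamma<2$, and take $d$ large and then $\sigma$ small. If
$\sigma^2\ge(2+\gamma)\eps\log_2d$, every diagonal $A$ with $\rho(A)=1+\eps$ is stabilized. If
$\sigma^2\le(2-\gamma)\eps\log_2d$, the matrix $(1+\eps)I$ is not. Compared with \eqref{stab-1d},
the required variance is larger by the factor $\log_2d$.
\end{ex}

\subsection{Fixed dimension}

Theorem~\ref{thm.main} is asymptotic in $d$. The following cruder condition holds in every dimension.

\begin{ex}
Let $0<p<1$, $\eta>0$, and $0<6d\delta^p<1-p$. We claim that for small $\sigma$ (depending on
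$d,\delta,p,\eta,\xi$), the origin is stable in probability for every diagonal $A$ with
\be\label{explicit}
\log\rho(A)\le\frac{\sigma^2}2\,\big(1-p-6d\delta^p-\eta\big).
\ee
Put $Q_i=x_i^2+\delta^2|x|^2$, $s_i=\delta^2|x|^2/Q_i\in(0,1]$, and $U=\sum_iQ_i^{p/2}$. By
\eqref{Sigma}, \eqref{form}, and $d\delta^2\le1$, we have $\cL Q_i\le(1+2s_i)Q_i$ and
$\nabla Q_i^{\mathsf T}\Sigma\nabla Q_i\ge4x_i^4$. Hence
$$
\cL Q_i^{p/2}\le\frac p2\,Q_i^{p/2}\big(1+2s_i-(2-p)(1-s_i)^2\big)\le\frac p2\,Q_i^{p/2}(p-1+6s_i).
$$
Since $s_iQ_i^{p/2}\le\delta^p|x|^p\le\delta^pU$, we get $\cL U\le-\frac p2(1-p-6d\delta^p)U$. Also
$U(Ax)\le\rho(A)^pU(x)$. Taylor's formula and \eqref{explicit} give $\E U(A(I+G)x)\le(1-s)U(x)$ for some
$s>0$. As $U$ is subadditive and comparable to $|x|^p$, the claim follows as at the end of \S\ref{sec.stabilization}.

Taking first $p$ and $\eta$, and then $\delta$, small shows that for fixed $d$ and $\gamma>0$, the condition
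$\sigma^2\ge(2+\gamma)\eps$ remains sufficient for small $\sigma$ with a fixed positive ratio $\delta$ in place of \eqref{HM-cond}.
\end{ex}

\end{document}
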